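# The Exact Trade-off Between Class Variance and Class Size in the Memorization of Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models memorize some classes before others. Nicoletti et al. observed, in random-features models and U-Nets, that high-variance classes go first and that imbalance can reverse this order. We find the exact exchange rate between variance and class size without fixing an architecture. For a Gaussian class with $e^{\alpha N}$ samples in dimension $N$, we compute the largest amount by which any learner can overfit the likelihood-weighted score-matching loss, given the information that its weights hold about the samples. A learner that trades loss against information optimally, at price $\lambda$, starts to memorize the class when $\lambda$ falls below the root of
$$d(\lambda\,\|\,\rho^2)=2(1-\lambda)\alpha$$
in $(0,\rho^2]$. Here $d$ is the binary relative entropy and $\rho^2$ is the share of signal in the variance of the noised class. For $\alpha>0$ the transition is discontinuous, and beyond it the sampler has a mode at almost every training point. The proof rests on a new sharp entropy power inequality for measures that do not concentrate on any spherical cap.

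## 1 Introduction

A diffusion model trained on heterogeneous data does not memorize all classes at once. Nicoletti et al. [1] found that classes of larger variance are memorized first, that centroids matter less, and that enough imbalance overturns the order. Their evidence comes from semi-analytical learning curves of a random-features model and from experiments on U-Nets. The agreement between such different models suggests that part of the phenomenon belongs to the denoising problem itself.

Existing theory does not isolate that part. Analyses of training fix an architecture [2, 3, 4]. The theory of collapse [5] gives an exact threshold in the sample size, but only for the empirical score, which has unlimited capacity. Information-theoretic bounds [6, 7] cover every learner. At a given amount of information per sample, however, they do not depend on the number of samples, so they cannot see imbalance.

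We ask two questions. *How much can a model overfit a class with a given amount of information about it? How many additional samples compensate for a larger variance?*

Our contributions are the following:

- We determine the exact overfitting curve of a Gaussian class, for every variance, sample-size exponent and terminal noise level (Result 1). The upper bound holds for every architecture and training algorithm.
- We derive the class-specific memorization thresholds of learners that attain this curve (Result 2). They show when variance sets the order and when imbalance reverses it.
- We show that beyond its threshold a class is stored as about one mode per training point, and that the sampler visits these modes (Result 3).
- We prove the entropy inequality behind these statements (Result 4) and exhibit learners that attain the curve (Result 5).

Results 2 and 3 concern learners that use information efficiently. We do not claim that gradient descent is such a learner. Earlier work is discussed further in Appendix B.

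## 2 Problem Formulation

**Data Distribution.** The training set is $S=(S_1,\dots,S_C)$, where $S_c$ contains $M_c$ draws from $\mathcal N(m_c,\sigma_c^2I_N)$ and all draws are independent. We put $M=\sum_cM_c$. The variances are fixed and the centroids are arbitrary. As $N\to\infty$, we assume
$$M_c\to\infty,\qquad \tfrac1N\log M_c\to\alpha_c\in[0,\infty).$$
Polynomial sample sizes have $\alpha_c=0$.

**Score Parameterization.** At diffusion time $u$, a noised sample is $x(u)=e^{-u}x+\sqrt{\Delta_u}\,\xi$, with $\Delta_u=1-e^{-2u}$. It has the law of a multiple of $Y_\gamma=\gamma x+W_\gamma$, where $W$ is a Brownian motion and $\gamma=\gamma_u=e^{-2u}/\Delta_u$. A score $s$ is equivalent to a denoiser $f(Y_\gamma,\gamma)$, through $s=(e^{-u}f-x(u))/\Delta_u$.

We fix a terminal diffusion time $t>0$. The backward process is
$$dY_\gamma=f(Y_\gamma,\gamma)\,d\gamma+dW_\gamma,\qquad Y_0=0,$$
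and the generated sample is $Y_{\gamma_t}/\gamma_t$. We assume that this equation has a unique weak solution.

**Learners and Training Loss.** A learner is any randomized map from $S$ to weights $\theta$. The weights specify a denoiser $f_\theta$, which also receives the class label. Section 4 removes the label. The map $\theta\mapsto f_\theta$ may depend on the class parameters, so information is needed only for memorization.

We use score matching with the likelihood weighting [8]:
$$L(\theta,x)=\int_t^\infty \mathbb E\|\sqrt{\Delta_u}\,s+\xi\|^2\,\frac{du}{\Delta_u}=\frac12\int_0^{\gamma_t}\mathbb E\|x-f_\theta(Y_\gamma,\gamma)\|^2\,d\gamma .$$
The true score of class $c$ has expected loss $\frac N2\log(1+\gamma_t\sigma_c^2)$, and no model does better on fresh data. The *overfitting* of class $c$ and the *information* stored about it are$$A_c=\frac12\log(1+\gamma_t\sigma_c^2)-\frac1{NM_c}\,\mathbb E\sum_{x\in S_c}L(\theta,x),\qquad r_c=\frac{I(\theta;S_c)}{NM_c}.$$
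Weights that occupy $B$ bits satisfy $\sum_cNM_cr_c\le B\log2$.

**Efficiency.** Fix a price $\lambda\in(0,1)$. A sequence of learners is *$\lambda$-efficient* on class $c$ if $A_c-\lambda r_c$ is within $o(1)$ of its supremum over all learners. Lowering $\lambda$ weakens the regularization. The order of memorization is the order in which classes acquire positive $r_c$ as $\lambda$ decreases.

## 3 Characterization of Memorization

We drop the class index when only one class is involved. Define
$$\rho^2=\frac{\gamma_t\sigma^2}{1+\gamma_t\sigma^2},\qquad J(\ell)=-\frac12\log\big(1-\rho^2+\rho^2e^{-2\ell}\big),\qquad v_\lambda=\frac{\lambda}{\gamma_t(1-\lambda)} .$$
The function $J$ is increasing and strictly concave, with limit $J_\infty=\frac12\log(1+\gamma_t\sigma^2)$. Its slope equals $\lambda$ at $\ell=\frac12\log(\sigma^2/v_\lambda)$. Write $d(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$. Substitution gives
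$$\Psi(\lambda):=\sup_{\ell\ge\alpha}\big[(J(\ell)-\alpha)_+-\lambda(\ell-\alpha)\big]=\begin{cases}\big(\tfrac12d(\lambda\|\rho^2)-(1-\lambda)\alpha\big)_+,&\lambda\le\rho^2,\\0,&\lambda>\rho^2.\end{cases}$$

If $\alpha_c<J_\infty$, let $\lambda_c$ be the unique solution in $(0,\rho_c^2]$ of
$$\boxed{\,d(\lambda_c\,\|\,\rho_c^2)=2(1-\lambda_c)\,\alpha_c\,}\tag{1}$$
and put $r_c^*=\frac12\log(\sigma_c^2/v_{\lambda_c})-\alpha_c$. Otherwise put $\lambda_c=0$ and $r_c^*=\infty$.

### 3.1 The Largest Possible Overfitting

**Result 1 (The Overfitting Curve).** *Every sequence of learners with $r_c\to r<\infty$ satisfies $\limsup A_c\le F_c(r)$, where*
$$F_c(r)=\begin{cases}\lambda_c\,r,&r\le r_c^*,\\ J(r+\alpha_c)-\alpha_c,&r\ge r_c^*.\end{cases}$$
*The bound is attained for every $r$, simultaneously on all classes.*

The optimal scheme describes a training point with $N\ell$ nats and places a Gaussian mode there. Forgetting the order of the modes saves $\log M_c$ nats per point. Finding the right mode during denoising costs $\log M_c$ in loss. This gives the curved part of $F_c$. On the linear part, the scheme stores a fraction $r/r_c^*$ of the points and ignores the rest. The substance of Result 1 is that no distributed representation of the training set does better.

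### 3.2 Class-Specific Memorization Thresholds

**Result 2 (The Order of Memorization).** *Let the learners be $\lambda$-efficient on class $c$.*

- ***Before the threshold.*** *If $\lambda>\lambda_c$, then $r_c\to0$ and $A_c\to0$.*
- ***Beyond the threshold.*** *If $\lambda<\lambda_c$, then*
$$r_c\to\frac12\log\frac{\sigma_c^2}{v_\lambda}-\alpha_c>0,\qquad A_c\to\frac12\log\frac{1+\gamma_t\sigma_c^2}{1+\gamma_tv_\lambda}-\alpha_c>0 .$$

*If $0<\alpha_c<J_\infty$, both limits jump at $\lambda_c$. The threshold does not depend on the centroid. While positive, it increases strictly with $\sigma_c^2$ and decreases strictly with $\alpha_c$.*

Classes are therefore memorized in decreasing order of $\lambda_c$.

**Variance.** Among classes with the same size exponent, the one with the largest variance goes first. At $\alpha_c=0$ the threshold is $\rho_c^2$, so polynomial imbalance cannot change the order for an efficient learner.

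**Imbalance.** Suppose $\sigma_1>\sigma_2$ and $\lambda_2>0$. The high-variance class is memorized after the other one, or never, exactly when
$$\alpha_1>\frac{d(\lambda_2\|\rho_1^2)}{2(1-\lambda_2)} .$$
Take $\alpha_2=0$ and let $t\to0$. The right side tends to $\frac12(v-1-\log v)$, where $v=\sigma_2^2/\sigma_1^2$. For the ratio $v=1/2$ used in [1], reversal requires $M_1\gtrsim e^{0.097N}$.

**The two ends of the phase boundary.** For small $\alpha_c$, class size enters through a square root:
$$\lambda_c=\rho_c^2-2\rho_c(1-\rho_c^2)\sqrt{\alpha_c}+O(\alpha_c).$$
At the other end, $\lambda_c$ vanishes at $\alpha_c=\frac12\log(1+\gamma_t\sigma_c^2)$. This is the collapse threshold of [5], which is thus the zero-price endpoint of (1).

### 3.3 What the Sampler Generates

Say that a list of points *covers* $x$ at level $v$ if some member is within squared distance $vN$ of $x$. A list of about $M_c$ points chosen independently of the data cannot cover typical points below level $\sigma_c^2e^{-2\alpha_c}$.

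**Result 3 (One Mode per Training Point).** *Let the learners be $\lambda$-efficient on class $c$, and fix $\varepsilon>0$.*

1. *If $\lambda<\lambda_c$, the weights determine a list of at most $e^{\varepsilon N}M_c$ centers that covers an expected fraction $1-o(1)$ of $S_c$ at level $v_\lambda+\varepsilon$. For every center, a generated sample falls within squared distance $(v_\lambda+1/\gamma_t+\varepsilon)N$ of it with probability at least $e^{-\varepsilon N}/M_c$.*
2. *If $\lambda>\lambda_c$, any list of at most $e^{\varepsilon N}M_c$ points computed from the weights covers an expected fraction $o(1)$ of $S_c$ at each fixed level $v<\sigma_c^2e^{-2\alpha_c-2\varepsilon}$.*

In the first case each mode has, to exponential order, at least the mass that the empirical distribution gives to one training point. For small $\varepsilon$, a sampler using the true score would miss all these modes with probability tending to one. This follows from the positive limit of $A_c$ and fact (F1) of Appendix A.

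### 3.4 An Entropy Inequality for Spread Measures

Rescale the class to $P=\mathcal N(0,I_N)$, and let $T$ be the channel $Y=\rho X+\sqrt{1-\rho^2}\,\xi$. For $\|z\|=1$ and $0\le q<1$, define a cap and the typical shell by
$$H(z,q)=\{x:\langle x,z\rangle\ge q\|x\|\},\qquad \mathbb S=\big\{x:\big|\|x\|^2/N-1\big|\le N^{-1/4}\big\}.$$
A sequence of probability measures $Q$ on $\mathbb S$ is *$\alpha$-spread* if, uniformly over caps,
$$Q(H)\le e^{o(N)}\max\{P(H),e^{-\alpha N}\}.$$
Writing $D$ for relative entropy, put
$$G(Q)=\frac{D(QT\|P)-\lambda D(Q\|P)}N .$$

**Result 4 (Sharp Entropy Inequality).** *If $Q$ is $\alpha$-spread and $D(Q\|P)<\infty$, then*
$$G(Q)\le\Psi(\lambda)+o(1).$$
*Suppose also that $\Psi(\lambda)>0$. For every $\varepsilon>0$ there is $\varepsilon'>0$ with the following property. If $G(Q)\ge\Psi(\lambda)-\varepsilon'$ and $N$ is large, then some ball of squared radius $(v_\lambda/\sigma^2+\varepsilon)N$ has $Q$-mass at least $e^{-(\alpha+\varepsilon)N}$.*

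For $\alpha=0$ the first statement is the entropy power inequality. For $\alpha>0$ there are two competing extremizers: $P$ itself, and a mixture of $e^{\alpha N}$ randomly placed Gaussians. The proof localizes $Q$ to a carefully chosen cap and bounds $G(Q)$ by a convex combination of their two values.

The link with learning is that an empirical measure is spread, and averaging preserves this property. The law of a training point given the weights is therefore spread, whatever the learner.

## 4 Efficient Learners

**Result 5 (Learners That Attain the Curve).**

1. *A learner that minimizes $\mathbb E\sum_{x\in S}L(\theta,x)+\lambda I(\theta;S)$ to within $o(N\min_cM_c)$ is $\lambda$-efficient on every class.*
2. *Suppose $\|m_c-m_{c'}\|^2\ge4(\sigma_c^2+\sigma_{c'}^2+2/\gamma_t)\log M$ for all $c\ne c'$. Then the limits of $r_c$ in Result 2 also hold when this minimization is over denoisers that receive no label.*
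3. *For each class, use the exact denoiser of a mixture $M_c^{-1}\sum_{j\le M_c}\mathcal N(z_j,vI_N)$. As prior, take $v$ uniform on $\{\sigma_c^2i/N:1\le i\le N\}$ and the $z_j$ independent with law $\mathcal N(m_c,(\sigma_c^2-v)I_N)$. The Gibbs learner, whose density against this prior is proportional to $\exp(-\frac\tau M\sum_{x\in S}L(\theta,x))$, is $\lambda$-efficient on every class at $\tau=M/\lambda$.*

The network in part 3 is a softmax layer with a skip connection. It starts to memorize class $c$ at inverse temperature $\tau_{\rm mem}^{(c)}=M/\lambda_c$. This scale is linear in the dataset size, like the memorization time of [2], and (1) gives its exact class-dependent prefactor.

## 5 Conclusions

For a learner that uses information efficiently, one number $\lambda_c$ decides when a class is memorized. Variance raises it, class size lowers it, and the centroid plays no role. The roles that [1] assigns to variance and imbalance thus already appear in the optimal solution of the denoising problem.

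The analysis has three limitations. First, only the upper bound of Result 1 applies to arbitrary learners. An inefficient architecture may show further effects, such as the dependence on centroids and on mild imbalance reported in [1]. Second, the classes are isotropic Gaussians. Third, the loss has the likelihood weighting. A weighting that decreases with $\gamma$ is a mixture of such losses, so Result 1 bounds its overfitting, but we do not claim that this bound is tight.

# Appendices

## A Notation

We work with one class, rescaled as in Section 3.4. Put $k=\rho^2/(1-\rho^2)$ and $\varphi(\ell)=J(\ell)-\lambda\ell$. When $\lambda<\rho^2$, the concave function $\varphi$ attains its maximum over $\mathbb R$ at some $\ell_*>0$, and we write
$$\Phi=\varphi(\ell_*)=\tfrac12d(\lambda\|\rho^2),\qquad v_*=e^{-2\ell_*}=v_\lambda/\sigma^2 .$$
The function $\Lambda(v)=kv/(1+kv)$ satisfies $\Lambda(e^{-2\ell})=J'(\ell)$ and $\Lambda(v_*)=\lambda$.

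The *depth* of a cosine $q$, or of the cap $H(z,q)$, is $\ell=-\frac12\log(1-q^2)$. The depth of $\rho q$ is then $J(\ell)$. We use five standard facts.

- **(F1)** For large $N$, a cap of depth $\ell$ has $e^{-N\ell}/N\le P(H)\le e^{-(N-1)\ell}$. A ball of squared radius $uN$ meets $\mathbb S$ inside a cap with $1-q^2=u/(1-N^{-1/4})$, whenever this number is below one.
- **(F2)** If $\nu=\sum_bp_b\nu_b$ is a mixture of at most three laws, then $0\le\sum_bp_bD(\nu_b\|P)-D(\nu\|P)\le\log3$.
- **(F3)** For a probability measure $\nu$, a measure $\nu'$ of mass at most one, and an event $E$, we have $D(\nu\|\nu')\ge\nu(E)\log(1/\nu'(E))-\log2$.
- **(F4)** Entropy power inequality [9]: with $\ell(X)=\frac12\log(2\pi e)-h(X)/N$, the output of $T$ satisfies $\ell(Y)\le J(\ell(X))$.
- **(F5)** I-MMSE formula [10]: $I(X;Y_g)=\frac12\int_0^g\mathbb E\|X-\mathbb E[X|Y_s]\|^2ds$.

If $X\sim Q$ lies on $\mathbb S$, then $D(Q\|P)/N=\ell(X)+o(1)$ and $D(QT\|P)/N=\ell(Y)+o(1)$. Thus (F4) gives
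$$G(Q)\le\varphi\big(D(Q\|P)/N\big)+o(1).\tag{2}$$

## B Further Related Works

**Memorization in diffusion models.** Training dynamics have been analyzed for random features [1, 2], kernels [3] and a softmax network [4]. Merger and Goldt [11] relate memorization to local coverage and also find that more diverse classes are memorized more. The closest work on capacity is Buchanan et al. [12], who compare the training losses of a generalizing denoiser and a partially memorizing one. Result 1 optimizes over all denoisers, with capacity measured in information. Hunt et al. [13] study information-restricted Bayesian denoisers, and Pai et al. [14] measure what a generated sample reveals about the model.

**Information constraints.** Measuring a learner by mutual information, and reducing to a single sample, follow [6, 7]. At $\alpha=0$ the curve $F$ is the classical Gaussian information-bottleneck curve [15], and we claim no novelty for it. The saving from forgetting the order of the samples is known from the coding of sets [16]. The new part of Result 1 is the matching converse for $\alpha>0$.

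**Entropy inequalities.** Global hypercontractivity [17] shows, on product spaces, that smoothing inequalities improve for functions that do not concentrate on simple subsets. Result 4 is a Gaussian entropic statement of this kind, with the exact exponent. Gaussian mixtures as near-extremizers, and the use of Gaussian observations to bound deficits, appear in [18, 19]. Lemma 1 follows that idea. Localizing where a measure is most concentrated goes back to the concentration-compactness method of P.-L. Lions.

## C Proof of Result 4

If $\lambda\ge\rho^2$ or $\alpha=0$, the inequality follows from (2). An $\alpha$-spread measure is also $\alpha'$-spread for $\alpha'<\alpha$, and the value of $\Psi$ at exponent $\alpha'$ tends to zero as $\alpha'\uparrow J_\infty$. We may therefore assume $\lambda<\rho^2$ and $0<\alpha<J_\infty$.

Define $\ell_1$ by $J(\ell_1)=\alpha$. Let $q_1$ be the cosine of depth $\ell_1$, and put $h=\ell_1-\alpha>0$.

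### C.1 Two lemmas

**Lemma 1.** *Let $X\sim Q$ lie on $\mathbb S$, with $D(Q\|P)<\infty$. Let $R(v)$ be the infimum of $I(X;Z)/N$ over all $Z$ with $\mathbb E\|X-Z\|^2\le vN$. Then*
$$G(Q)\le\Phi-\int_{v_*}^\infty\Lambda'(v)R(v)\,dv+o(1).$$

*Proof.* Let $V_s=sX+W_s$, with noise independent of that in $Y$. Put $\mu(s)=\mathbb E\|X-\mathbb E[X|V_s]\|^2/N$, a continuous function that decreases to zero. Estimating the residual $X-\mathbb E[X|V_s]$ linearly from the increment $V_{s+k}-V_s$ gives $\mu(s+k)\le\mu(s)/(1+k\mu(s))$.

The variable $Y$ is an observation of $X$ at signal-to-noise ratio $k$. By (F5),
$$I(V_g;Y)=I(V_g;X)-I(V_g;X|Y)=\frac N2\int_0^g\big(\mu(s)-\mu(s+k)\big)ds\ge\frac N2\int_0^g\mu\,\Lambda(\mu)\,ds .$$
Apply (F4) to each conditional law of $X$ given $V_g$, use $\varphi\le\Phi$, and average. This yields
$$G(Q)\le\Phi-\frac{I(V_g;Y)-\lambda I(V_g;X)}N+o(1)\le\Phi-\frac12\int_0^g\mu\,(\Lambda(\mu)-\lambda)\,ds+o(1).$$
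Let $g(v)=\inf\{s:\mu(s)\le v\}$ and take $g=g(v_*)$. By Fubini's theorem the subtracted term equals
$$\int_{v_*}^\infty\Lambda'(v)\Big(\frac12\int_0^{g(v)}\mu\,ds\Big)dv .$$
The inner expression is $I(X;V_{g(v)})/N$, which is at least $R(v)$. ∎

The second lemma will bound the mass that noise carries into a cap.

**Lemma 2.** *Let $0\le q\le q_0<1$ have depths $\ell$ and $\ell_0$, with $\ell_0\ge\ell_1$, and let $\beta\in[0,1]$. Put*
$$c(q)^2=\frac{k(q_0-q)^2}{1-q^2},\qquad U=-\frac12\log\big(1-c(q)^2\big)_+,$$
$$b(\ell)=\begin{cases}\ell,&\ell\le\alpha,\\ \max\{\alpha,\ \ell-\beta h\},&\alpha\le\ell\le\ell_1,\\ \beta\alpha+(1-\beta)\ell,&\ell\ge\ell_1.\end{cases}$$
*Then $b(\ell)+U\ge\beta\alpha+(1-\beta)J(\ell_0)$.*

*Proof.* Put $B=J(\ell_0)-\alpha\ge0$, so the target is $\alpha+(1-\beta)B$. Minimizing over $q$ shows that $q^2+k(q_0-q)^2\ge\rho^2q_0^2$. Hence
$$\ell+U\ge J(\ell_0)=\alpha+B.\tag{3}$$
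Together with $U\ge0$, this settles the cases $\ell\le\alpha$ and $\ell\ge\ell_1$.

In the remaining case put $a=\ell_1-\ell\in[0,h]$. We must show
$$\big((1-\beta)h-a\big)_++U\ge(1-\beta)B.\tag{4}$$
If $B\ge h$, then (3) gives $U\ge B-h+a$. The left side of (4) is then at least $B-\beta h\ge(1-\beta)B$.

If $B<h$, it suffices to prove $U\ge aB/h$, because $x_+\ge(B/h)x$ for every real $x$. We may assume $a,B>0$. The identity
$$q_1^2(q_0-q)^2-(q_1^2-q^2)(q_0^2-q_1^2)=(q_1^2-q_0q)^2$$
gives
$$c(q)^2\ge\frac{k(q_1^2-q^2)(q_0^2-q_1^2)}{q_1^2(1-q^2)}=\frac{(1-e^{-2a})(1-e^{-2B})}{1-e^{-2h}} .$$
The function $u\mapsto\log(1-\exp(-2e^u))$ is concave, since its derivative is $x/(e^x-1)$ at $x=2e^u$. The numbers $\log a$ and $\log B$ lie between $\log(aB/h)$ and $\log h$, and the two pairs have the same sum. The last fraction is therefore at least $1-e^{-2aB/h}$. This gives $U\ge aB/h$. ∎

### C.2 The inequality

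Suppose that along a subsequence $G(Q)$ exceeds a constant $\kappa\ge0$ by a fixed positive amount. We show that $\kappa\le\Psi(\lambda)$. Fix a small $\eta>0$. The $o(\cdot)$ terms below may depend on it.

**Step 1: Truncating the noise.** Let $\widetilde T$ be the channel $T$ with its noise conditioned on
$$\big|\|\xi\|^2/N-1\big|\le N^{-1/4},\qquad |\langle\xi,x\rangle|\le N^{1/4}\|x\|.$$
This event has probability $1-o(1)$, independent of $x$.

For $x\in\mathbb S$, the log-density of $\delta_xT$ against $P$ is $NJ_\infty+(\|Y\|^2-\|\xi\|^2)/2$. It equals $NJ_\infty+o(N)$ on the event and has second moment $O(N^2)$. By (F2), convexity and Cauchy–Schwarz, replacing $T$ by $\widetilde T$ changes $G$ by $o(1)$, uniformly over laws on $\mathbb S$.

**Step 2: Pruning.** Let $f=dQ/dP$. For a measure $0\le\omega\le Q$ of mass $|\omega|$, let $g_\omega=d(\omega\widetilde T)/dP$, so that $g_\omega\le e^{NJ_\infty+o(N)}$. Define
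$$\mathcal L(\omega)=\int g_\omega\log g_\omega\,dP-\lambda\int\log f\,d\omega-\kappa N|\omega| .$$
The densities $d\omega/dQ$ form a weak-$*$ compact set, on which $\mathcal L$ is continuous by bounded convergence. Let $\omega$ be a maximizer and write $g=g_\omega$.

We have $\mathcal L(\omega)\ge\mathcal L(Q)$, which is at least a positive multiple of $N$. We also have $\mathcal L(\omega)\le|\omega|N(J_\infty+1)+1$. Thus $|\omega|$ is bounded away from zero.

Deleting a set $E$ from $\omega$ cannot increase $\mathcal L$. Since $u\log u-(u-u')\log(u-u')\le u'(1+\log u)$, every conditional law $Q'=\omega(\cdot\,|E)$ satisfies
$$1+\mathbb E_{Q'\widetilde T}\log g\ \ge\ \lambda\,\mathbb E_{Q'}\log f+\kappa N.\tag{5}$$
Put $K=(J_\infty+1)/\lambda$. Inequality (5) would fail for $E=\{f>e^{KN}\}$, so this set is $\omega$-null.

**Step 3: Choosing a cap.** Define
$$\chi(\ell)=\frac1N\log\sup_H\frac{\omega(H)}{P(H)},$$
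where the supremum runs over caps of depth $\ell$. Averaging over caps gives $\chi\ge-o(1)$. Step 2 gives $\chi\le K$. Spreadness and (F1) give $\chi(\ell)\le(\ell-\alpha)_++o(1)$. Set
$$\beta=\min\Big\{1,\ \sup_{\ell\ge\ell_1}\frac{\chi(\ell)}{\ell-\alpha}\Big\}\in[0,1].$$
Then, uniformly in $\ell\ge\ell_1$,
$$\chi(\ell)\le\beta(\ell-\alpha)+o(1).\tag{6}$$

There is a depth $\ell_0\ge\ell_1$, bounded in terms of $\eta$, with $\chi(\ell_0)\ge\beta(\ell_0-\alpha)-\eta/2$. Indeed, if $\beta h\le\eta/4$ we may take $\ell_0=\ell_1$. Otherwise near-maximizers of the ratio are bounded, because $\chi\le K$.

Choose a cap $H_0=H(z,q_0)$ of depth $\ell_0$ with
$$\omega(H_0)\ge\exp\big(-N[\beta\alpha+(1-\beta)\ell_0+\eta]\big),\tag{7}$$
and put $Q'=\omega(\cdot\,|H_0)$. We now bound $G(Q')$ from both sides.

**Step 4: Lower bound on $G(Q')$.** Partition space according to the cosine with $z$. Use bands of width at most $1/N$ in $[0,q_0)$, attach negative cosines to the first band, and let $H_0$ be the last band. Index each band by its lower endpoint $q\in[0,q_0]$, of depth $\ell$. We claim that
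$$\omega(\text{band})\le e^{-Nb(\ell)+o(N)}.\tag{8}$$

Spreadness and (6) give every case except the exponent $\ell-\beta h$ for $\alpha\le\ell<\ell_1$. For that case, draw a unit vector $z'$ uniformly subject to $\langle z',z\rangle=q/q_1$. Let $\zeta$ denote a coordinate of a uniform unit vector in $\mathbb R^{N-1}$. A point of the band, with cosine $q'\in[q,q+1/N]$, belongs to $H(z',q_1)$ with probability at least
$$\mathbb P\Big(\zeta\ge\sqrt{(q_1^2-q^2)/(1-q'^2)}\Big)=e^{-N(\ell_1-\ell)-o(N)} .$$
By (6), $\omega(H(z',q_1))\le e^{-N(\ell_1-\beta h)+o(N)}$ for every $z'$. Averaging over $z'$ proves (8).

If $x$ has cosine $q$ with $z$, its image under $\widetilde T$ has cosine
$$\rho q+\sqrt{(1-\rho^2)(1-q^2)}\;\zeta+o(1).$$
Let $H'=H(z,\rho q_0-\epsilon_N)$, with $\epsilon_N\to0$ slowly enough that $Q'\widetilde T(H')\to1$. A point in the band with index $q$ lands in $H'$ with probability at most $(1-c(q)^2+o(1))_+^{(N-2)/2}$. Summing over the $O(N)$ bands and using (8) and Lemma 2, we get
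$$\omega\widetilde T(H')\le\exp\big(-N[\beta\alpha+(1-\beta)J(\ell_0)]+o(N)\big).$$
By (F3), it follows that
$$D(Q'\widetilde T\|P)=\mathbb E_{Q'\widetilde T}\log g+D(Q'\widetilde T\|\omega\widetilde T)\ge\mathbb E_{Q'\widetilde T}\log g+N[\beta\alpha+(1-\beta)J(\ell_0)]-o(N).$$
Also $D(Q'\|P)\le\mathbb E_{Q'}\log f-\log\omega(H_0)$. Combining these two bounds with (5) and (7) gives
$$G(Q')\ge\kappa+\beta(1-\lambda)\alpha+(1-\beta)\varphi(\ell_0)-\eta-o(1).\tag{9}$$

**Step 5: Upper bound on $G(Q')$.** We claim that
$$G(Q')\le\beta\Phi+(1-\beta)\varphi(\ell_0)+\eta+o(1).\tag{10}$$
Since $Q'$ is supported in $H_0$, we have $D(Q'\|P)\ge(N-1)\ell_0$. If $\ell_0\ge\ell_*$, then (2) gives $G(Q')\le\varphi(\ell_0)+o(1)$, and (10) follows.

Suppose $\ell_0<\ell_*$. Put $u_0=e^{-2\ell_0}$ and $n=((1-\beta)N-3)/2$. By (F1), (6) and (7), every ball of squared radius $yu_0N$ with $y\le1$ has $Q'$-mass at most $e^{\eta N+o(N)}y^{n+1}$. If $n>0$, integrating this tail bound gives
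$$\sup_{x_0\in\mathbb R^N}\ \mathbb E_{Q'}\Big(\frac{u_0N}{\|X-x_0\|^2}\Big)^n\le e^{\eta N+o(N)} .$$
The Donsker–Varadhan formula and Jensen's inequality then show that $I(X;Z)\ge n\log(u_0/v)-\eta N-o(N)$ whenever $\mathbb E\|X-Z\|^2\le vN$. Thus the function $R$ of $Q'$ satisfies
$$R(v)\ge\frac{1-\beta}2\log\frac{u_0}v-\eta-o(1)\qquad(v_*\le v\le u_0).$$
If $n\le0$, this bound holds trivially. Integration by parts gives
$$\int_{v_*}^{u_0}\frac{\Lambda'(v)}2\log\frac{u_0}v\,dv=\int_{v_*}^{u_0}\frac{\Lambda(v)-\lambda}{2v}\,dv=\Phi-\varphi(\ell_0).$$
Lemma 1 now proves (10).

Comparing (9) and (10), we obtain
$$\kappa\le\beta\big(\Phi-(1-\lambda)\alpha\big)+2\eta+o(1).\tag{11}$$
Since $0\le\beta\le1$ and $\eta$ is arbitrary, $\kappa\le\Psi(\lambda)$. ∎

### C.3 Near equality

Assume $\Psi=\Psi(\lambda)>0$ and $G(Q)\ge\Psi-\varepsilon'$, with $\varepsilon'$ small. Implied constants may depend on $\varepsilon$ but not on $\varepsilon'$.

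If $\alpha>0$, run the proof above with $\kappa=\Psi-2\varepsilon'$ and $\eta=\varepsilon'$. By (11), $1-\beta=O(\varepsilon')$. Since $\chi\le K$, the depth $\ell_0$ is then bounded independently of $\varepsilon'$. Equations (7) and (9) give
$$Q\ge e^{-N(\alpha+O(\varepsilon'))}Q',\qquad G(Q')\ge\Phi-O(\varepsilon').$$
If $\alpha=0$, the same statements hold with $Q'=Q$.

Because $R$ is nonincreasing, Lemma 1 gives $R(v_*+\varepsilon/2)=O(\varepsilon')$ for $Q'$. Take a $Z$ that nearly attains this value. By Markov's inequality, the event $\|X-Z\|^2\le(v_*+\varepsilon)N$ has probability at least $\varepsilon/(2v_*+2\varepsilon)$. Apply (F3) to the joint law of $(X,Z)$ and the product of its marginals. It shows that some ball of this radius has $Q'$-mass at least $e^{-O(\varepsilon')N}$. Taking $\varepsilon'$ small completes the proof. ∎

## D Proofs of Results 1, 2, 3 and 5

### D.1 The upper bound in Result 1

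Assume $r_c<\infty$. Let $X$ be a uniformly chosen member of the rescaled $S_c$, and let $Y$ be its image under $T$. Let $Q_\theta$ be the law of $X$ given $\theta$. Independence of the training points $X_\nu$ gives
$$\mathbb E\,D(Q_\theta\|P)=I(\theta;X)\le\frac1{M_c}\sum_\nu I(\theta;X_\nu)\le Nr_c .$$
Let $\mathcal E\ge0$ be the expected excess training loss per point of $f_\theta$ over the posterior-mean denoiser of $Q_\theta$. By orthogonality and (F5),
$$NA_c=I(X;Y)-I(X;Y|\theta)-\mathcal E=\mathbb E\,D(Q_\theta T\|P)-\mathcal E .$$
Therefore
$$A_c-\lambda r_c\le\mathbb E\,G(Q_\theta)-\mathcal E/N.\tag{12}$$

Let $\widehat P$ be the empirical measure. Caps have VC dimension at most $N+1$. The relative deviation inequality [20, Theorem 5.1] states that, with probability at least $1-\delta$, every cap satisfies
$$\widehat P(H)-P(H)\le2\sqrt{\widehat P(H)\,\frac{(N+1)\log(2M_c+1)+\log(4/\delta)}{M_c}} .$$
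Take $\delta=1/N$. With probability $1-o(1)$, all caps then satisfy $\widehat P(H)\le2P(H)+N^3/M_c$.

Let $\mathcal G$ be the event that this holds and that $X\in\mathbb S$. Since $X$ has law $\widehat P$ given $(S,\theta)$,
$$\mathbb P(X\in H,\ \mathcal G\mid\theta)\le2P(H)+N^3/M_c.\tag{13}$$

Split $Q_\theta$ according to $\mathcal G$. By (F2), $G(Q_\theta)$ is at most the weighted average of $G$ over the parts, plus $O(1/N)$. The parts are bounded as follows.

- The complement of $\mathcal G$ contributes at most $\mathbb E[1_{\mathcal G^c}D(\delta_XT\|P)]/N=o(1)$ in expectation.
- A part inside $\mathcal G$ of conditional probability below $1/N$ contributes $O(1/N)$.
- A part inside $\mathcal G$ of larger probability is, after normalization, $\alpha$-spread by (13). It has $G\le\Psi(\lambda)+o(1)$ by Result 4.

The last error is uniform in $\theta$, since otherwise the worst choices would form a sequence violating Result 4. We conclude that, uniformly over learners,
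$$A_c-\lambda r_c\le\Psi(\lambda)+o(1).\tag{14}$$

The infimum over $\lambda$ of $\lambda r+\Psi(\lambda)$ is the least concave majorant of $r\mapsto(J(r+\alpha)-\alpha)_+$. Equation (1) says that the tangent of slope $\lambda_c$ to $J(r+\alpha)-\alpha$ passes through the origin. This majorant is therefore $F_c$. ∎

### D.2 Attainment in Result 1

Fix $\ell\ge\alpha$ and put $v=e^{-2\ell}$. For each training point, independently, draw $Z_\nu$ so that $X_\nu=Z_\nu+\sqrt v\,\xi_\nu$, with $Z_\nu\sim\mathcal N(0,(1-v)I_N)$ independent of the standard Gaussian $\xi_\nu$. Let $\theta$ list the $Z_\nu$ in a uniformly random order $\pi$. Since $\pi$ is independent of $\theta$,
$$I(\theta;S_c)=M_cN\ell-\log M_c!+H(\pi\mid\theta,S_c).$$

Let $i(x,z)$ be the information density of $(X_\nu,Z_\nu)$. It has mean $N\ell$ and variance at most $N$. Guess the position of $Z_\nu$ with probabilities proportional to $e^{i(X_\nu,Z_j)}$. Jensen's inequality over the other entries gives
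$$H(\pi\mid\theta,S_c)\le M_c\,\mathbb E\log\big(1+M_ce^{-i(X_1,Z_1)}\big)=o(M_cN).$$
Thus $r_c\to\ell-\alpha$.

Use the posterior-mean denoiser of $Q=M_c^{-1}\sum_j\mathcal N(Z_j,vI_N)$. By Girsanov's theorem, its loss at $x$ is $D(\delta_xT\|QT)$. Keeping only the component $j=\nu$ bounds the expected loss at $X_\nu$ by
$$I(X_\nu;Y\mid Z_\nu)+\log M_c=N\big(J_\infty-J(\ell)\big)+\log M_c .$$
Hence $A_c\ge J(\ell)-\alpha-o(1)$, which attains the curved part of $F_c$.

For the linear part, take $\ell=r_c^*+\alpha$, encode a fraction $r/r_c^*$ of the points, and use the denoiser of $(Q+P)/2$. The mixing costs at most $\log2$ per point. If $F_c\equiv0$, the true score attains the bound. Treating the classes independently attains all bounds together. ∎

### D.3 Result 2

By (14) and D.2, efficiency means $A_c-\lambda r_c\to\Psi(\lambda)=\max_r(F_c(r)-\lambda r)$. Since $A_c\le J_\infty$, the sequence $r_c$ is bounded. By Result 1, each of its limit points maximizes $F_c(r)-\lambda r$.

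For $\lambda>\lambda_c$ the unique maximizer is zero. For $\lambda<\lambda_c$ it is the solution of $J'(r+\alpha)=\lambda$. This gives the stated limits.

If $0<\alpha<J_\infty$, the tangency condition $J(r_c^*+\alpha)-\alpha=\lambda_cr_c^*$ forces $r_c^*>0$, because $J(\ell)<\ell$ for $\ell>0$. Both limits therefore jump. Finally,
$$\lambda_c=\sup_{\ell>\alpha}\frac{(J(\ell)-\alpha)_+}{\ell-\alpha}.$$
Where positive, the ratio increases strictly with $\rho$ and decreases strictly with $\alpha$. The supremum is attained when $0<\alpha<J_\infty$ and equals $\rho^2$ when $\alpha=0$. The monotonicity statements follow. ∎

### D.4 Result 3

We work in rescaled units, and constant multiples of $\varepsilon$ are absorbed at the end.

*Part 1.* Efficiency, (12) and the bound on $\mathbb E\,G(Q_\theta)$ in D.1 imply
$$\mathbb E\,G(Q_\theta)\to\Psi>0,\qquad \mathcal E=o(N).$$
Let $\Pi_\theta$ be the law of the generated sample, rescaled in the same way as $Y$. Given $\theta$, the observation process of a random training point solves the backward equation with the posterior-mean denoiser of $Q_\theta$. Girsanov's theorem thus gives $\mathbb E\,D(Q_\theta T\|\Pi_\theta)\le\mathcal E=o(N)$.

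Let $E_\theta$ be the set where $d\Pi_\theta/d(Q_\theta T)\ge e^{-\varepsilon N}$. By Markov's inequality, $\mathbb P(Y\in E_\theta)\to1$. Add to $\mathcal G$ the requirement $\mathbb P(Y\in E_\theta\mid\theta,X)\ge1/2$. We still have $\mathbb P(\mathcal G)\to1$ and (13).

Start from the measure $\mathbb P(X\in\cdot\,,\mathcal G\mid\theta)$. While some ball of squared radius $(v_*+\varepsilon)N$ has remaining mass at least $e^{-(\alpha+2\varepsilon)N}$, record its center and delete its mass. This produces at most $e^{(\alpha+2\varepsilon)N}$ centers.

Let $p_\theta$ be the mass left over. If $p_\theta\ge1/N$, the normalized remainder is $\alpha$-spread and has no ball of this radius with mass $e^{-(\alpha+\varepsilon)N}$. By Result 4, its value of $G$ is below $\Psi-\varepsilon'$.

Now split $Q_\theta$ into the deleted part, the remainder, and the complement of $\mathcal G$. The argument of D.1 gives
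$$\mathbb E\,G(Q_\theta)\le\Psi-\varepsilon'\,\mathbb E\,p_\theta+o(1).$$
Hence $\mathbb E\,p_\theta\to0$, which is the covering statement.

Consider a point deleted with center $x_0$. With probability at least $1/3$, its image $Y$ lies in $E_\theta$ and satisfies $\|Y/\rho-x_0\|^2\le(v_*+1/k+2\varepsilon)N$. The latter event therefore has $\Pi_\theta$-probability at least $\frac13e^{-(\alpha+3\varepsilon)N}$. This is the sampling statement.

*Part 2.* Put $\ell=\frac12\log(\sigma_c^2/v)>\alpha+\varepsilon$. By (F1), the covered part of $\mathbb S$ has $P$-measure at most $e^{-N(\ell-\alpha-\varepsilon)+o(N)}$. If $X$ falls there with probability $p$, then (F3) gives
$$Nr_c\ge I(\theta;X)\ge pN(\ell-\alpha-\varepsilon-o(1))-\log2 .$$
Since $r_c\to0$, we get $p\to0$. Also $\mathbb P(X\notin\mathbb S)\to0$. ∎

### D.5 Result 5

*Part 1.* We have $I(\theta;S)\ge\sum_cI(\theta;S_c)$, with equality for independent class-wise learners. The infimum of the total objective is therefore the sum of the class-wise infima. Each class-wise excess is nonnegative, and their sum is at most the total excess.

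*Part 2.* Draw $X$ uniformly from all of $S$, let $c$ be its label, and put $Y=Y_{\gamma_t}$. By (F5), the least total loss available from $\theta$ is $M\,I(X;Y|\theta)$ without the label and $M\,I(X;Y|\theta,c)$ with it. The difference is $M\,I(c;Y|\theta)$. Because $c$ is independent of $\theta$, this lies within $M\,H(c|Y)$ of the constant $M\,H(c)$.

Let $b_c=M_c/M$, and let $p_c$ be the density of $Y$ in class $c$. The inequality $\log(1+x)\le\sqrt x$ gives
$$H(c|Y)\le\sum_{c\ne c'}\sqrt{b_cb_{c'}}\int\sqrt{p_cp_{c'}}\le\sum_{c\ne c'}\sqrt{b_cb_{c'}}\,\exp\Big(-\frac{\|m_c-m_{c'}\|^2}{4(\sigma_c^2+\sigma_{c'}^2+2/\gamma_t)}\Big)\le\frac CM .$$
The weights of a label-free near-minimizer, equipped with the best labeled denoiser, thus satisfy the hypothesis of part 1. Changing the denoiser does not change $r_c$.

*Part 3.* The Gibbs law factorizes over classes. For each $S_c$ it minimizes
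$$\mathbb E\sum_{x\in S_c}L(\theta,x)+\lambda D(\,\cdot\,\|\text{prior}),$$
and the expectation of this relative entropy is at least $I(\theta;S_c)$.

Compare it with the scheme of D.2, taking for the mode variance the grid point nearest to $v_\lambda$ when $\lambda<\lambda_c$. When $\lambda\ge\lambda_c$, take $v=\sigma_c^2$, which gives the true score. In both cases the marginal law of the centers is the prior given $v$, so the expected relative entropy exceeds the mutual information by only $\log N$. The comparison learner has $A_c-\lambda r_c\to\Psi(\lambda)$. By (14), so does the Gibbs learner. ∎
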